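# Exact Envy-Freeness in Contextual Allocation with Partial Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Items with arbitrary features arrive from an unknown distribution, and each must be given to one of $n$ players. Only the recipient's value is observed. We ask for a learner whose policy is *exactly* envy-free in expectation *at every round*, and whose welfare competes with the best envy-free mixture over a class $\mathcal H$ of allocation rules. Earlier guarantees cover finitely many item types. We give an *oracle-efficient* algorithm that needs no realizability assumption. Once the horizon $T$ is polynomially large, its regret is $\tilde O\big(n^{2/3}(\ln|\mathcal H|+n)^{1/3}T^{2/3}\big)$. A lower bound matches this rate up to logarithmic factors when $\ln|\mathcal H|\gtrsim n\ln n$.

## 1 Introduction

A food bank routing donations, or a platform routing jobs to workers, learns what an item is worth only to the party that receives it. Envy-freeness, however, concerns what each party would have made of the items sent elsewhere. The allocator must therefore explore to find out whether it is being fair, and the exploration should itself be fair.

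Procaccia, Schiffer and Zhang [PSZ24] solved this problem for finitely many item types, with regret $\tilde O(T^{2/3})$. Their algorithm estimates every player's value for every type. It gives no guarantee when items have rich descriptions and may never repeat. To our knowledge, the following question has remained open: *can exactly envy-free allocation be learned efficiently for items with arbitrary features, and at what regret?*

Our starting point is the approach of Bechavod, Ligett, Roth, Waggoner and Wu [BLRWW19] to equal opportunity under partial feedback. They first deploy a rule that is fair for every distribution. From its data they turn an ordinary classification oracle into an approximate fair oracle. That oracle then drives a low-regret, low-variance exploration program over certified policies. Their fairness guarantee has an additive slack, which they prove necessary. We show that for envy-freeness the approach can be carried out with no slack.

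### 1.1 Our Model and Results

There are $n\ge2$ players and an unknown distribution $\mathcal D$ over pairs $(x,v)\in\mathcal X\times[0,1]^n$. Here $x$ describes an item and $v_i$ is its value to player $i$. A *policy* $\pi$ gives item $x$ to player $j$ with probability $\pi_j(x)$. Define
$$V_{ij}(\pi)=\mathbb E[v_i\pi_j(x)],\qquad W(\pi)=\sum_iV_{ii}(\pi),\qquad \mathrm{env}(\pi)=\max_{i,j}\big(V_{ij}(\pi)-V_{ii}(\pi)\big).$$
These are $i$'s value for $j$'s bundle, the welfare, and the envy.

**Definition 1.1.** A policy is *envy-free* if $\mathrm{env}(\pi)=0$. A learner is *$\mathrm{EF}(\delta)$* if, with probability at least $1-\delta$, all the policies it deploys are envy-free.

We are given a finite class $\mathcal H$ of maps $\mathcal X\to[n]$ that includes the constant maps. Let $\Delta(\mathcal H)$ be its set of mixtures. The benchmark $\pi^*$ maximizes welfare among envy-free members of $\Delta(\mathcal H)$, and $\mathrm{OPT}=W(\pi^*)$. The learner may deploy policies outside $\Delta(\mathcal H)$. Throughout,
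$$\ell=\ln(20n^2/\delta),\qquad d=\ln|\mathcal H|+n\ell .$$

**An initial approach.** Allocating uniformly at random is envy-free for every $\mathcal D$, and its data estimate $V(h)$ for all $h\in\mathcal H$. Enforcing the estimated constraints leaves a small amount of envy. Tightening them by a margin can make them infeasible.

**Example 1.2.** Suppose two pantries have identical values. Their two constraints force $V_{11}=V_{12}$, so no policy has a positive margin. Pooling their items and splitting the pool by a coin toss nevertheless removes all envy between them, whatever their values are.

**Our results.** We generalize this pooling operation. Every policy can be made certifiably envy-free by randomly reassigning its bundles, at a welfare cost of $\mathrm{poly}(n)$ times its envy plus the estimation error. The reassignment also preserves the variance bound needed for exploration. This gives three results.

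- An oracle-efficient $\mathrm{EF}(\delta)$ learner has regret $O(n^{2/3}d^{1/3}T^{2/3})$ for $T\ge\mathrm{poly}(n)\,d$ (Theorem 3.1).
- A simpler one has regret $O(n^{7/3}d^{1/3}T^{2/3})$ at every horizon, even if values vanish on many items (Proposition 2.1).
- The first rate is optimal up to logarithmic factors when $\ln|\mathcal H|\gtrsim n\ln n$, even among inefficient learners that are allowed a little envy (Theorem 4.1).

### 1.2 Additional Related Work

The closest work is [PSZ24], from which we take the fairness requirement and the use of a linear program that is robust over a confidence box. That paper proves $\tilde\Theta(T^{2/3})$ regret with the numbers of players and types treated as constants. Schiffer and Zhang [SZ25] obtain $\tilde O(\sqrt T)$ regret for proportionality with normalized values, and show that envy-freeness still costs $\tilde\Omega(T^{2/3})$. Yamada et al. [YKAI24] optimize Nash welfare without per-round constraints. All three assume finitely many types. Dang et al. [DHM+26] and Li et al. [LLSS26] find envy-free allocations of a fixed set of goods from noisy values.

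The low-regret, low-variance program comes from Dudík et al. [DHK+11] and Agarwal et al. [AHK+14]. Fair learning by reduction to classification oracles is developed in [ABD+18]. Our lower bound combines a single-crossing ladder in the style of Mirrlees [Mir71] with the change-of-measure argument of [ACFS02].

## 2 Additional Preliminaries

We assume $\mathbb E[v_i\mid x]\ge a$ for a known constant $a>0$. This is the assumption of [PSZ24], who show that sublinear regret is impossible without some such bound. Constants may depend on $a$.

**The Online Setting:**

> For $t=1,\dots,T$:
> 1. The learner commits to a policy $\pi_t$.
> 2. A fresh pair $(x_t,v_t)\sim\mathcal D$ is drawn, and the item goes to $i_t\sim\pi_t(x_t)$.
> 3. The learner sees $x_t$, $i_t$ and $v_{t,i_t}$.

**Regret:** The learner's regret is $\sum_t(\mathrm{OPT}-W(\pi_t))$.

**Remixes:** A *remix* is a column-stochastic $n\times n$ matrix $P$. The policy $P\pi$ draws $j\sim\pi(x)$ and gives the item to $i$ with probability $P_{ij}$. Thus $V_{ik}(P\pi)=\sum_jV_{ij}(\pi)P_{kj}$.

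**Cost Sensitive Classification Algorithms:** Given items $x_s$ and cost vectors $c_s\in\mathbb R^n$, a *CSC oracle* returns a minimizer of $\sum_sc_s(h(x_s))$ over $\mathcal H$. A learner is *oracle-efficient* if it uses $\mathrm{poly}(n,T)$ time and oracle calls.

We use the deterministic online conditional gradient method, OCG ([HK12]; [Haz16, Ch. 7]). Against any $S$ concave $G$-Lipschitz payoffs on a compact convex set of diameter $R$, it has regret $O(GRS^{3/4})$. Each step takes one linear optimization and one supergradient. Averaging its iterates also approximately maximizes a fixed concave function.

Our payoffs depend on a policy only through its values on observed items, and have $G,R\le\mathrm{poly}(n,T)$. Linear optimization over $\Delta(\mathcal H)$ is then one CSC call, so inverse-polynomial accuracy is oracle-efficient.

**Baseline approach.** One can explore uniformly, choose a policy, and commit to a remix of it.

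**Proposition 2.1.** *Assume only that $\mathbb E v_i\ge a$ for all $i$. For every $T$, an oracle-efficient $\mathrm{EF}(\delta)$ learner has regret $O(n^{7/3}d^{1/3}T^{2/3})$ with probability at least $1-\delta$.*

The proof is in Appendix A.

## 3 Oracle-Efficient Algorithm

Uniform exploration can lose constant welfare per round. Our algorithm uses it to construct a much cheaper envy-free exploration policy, which it then runs for much longer.

**Theorem 3.1.** *There is a constant $C$ such that, for every $\mathcal H$ and every $T\ge Cn^{29}d$, an oracle-efficient $\mathrm{EF}(\delta)$ learner has regret $O(n^{2/3}d^{1/3}T^{2/3})$ with probability at least $1-\delta$.*

**Remark 3.2.** We have not optimized the exponent $29$. Below this threshold Proposition 2.1 applies, and we do not determine the optimal dependence on $n$.

Set
$$T_0=\lceil (n^2d)^{1/3}T^{2/3}\rceil,\quad \epsilon=\sqrt{d/T_0},\quad \gamma=\sqrt\epsilon,\quad T_1=\lceil T_0/(n\gamma)\rceil,$$
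and let $\xi=3\sqrt n\,\epsilon$ and $K=36n^3/a$. Then $nT\epsilon\le T_0$ and $\epsilon\le(d/nT)^{1/3}$. Taking $C$ large makes $n^5\gamma$ a sufficiently small constant. In particular, *each $O(n^5\epsilon)$ term below is at most $\gamma$.*

**Algorithm.**

1. Allocate uniformly for $T_0$ rounds.
2. Compute the envy-free design $Q$ of Section 3.2. Deploy $Q^\gamma=(Q+\gamma\mathbf 1)/(1+n\gamma)$ for two batches of $T_1$ rounds.
3. Use the first batch to select $\hat\pi\in\Delta(\mathcal H)$, and the second to compute a certified remix $\hat P$.
4. Commit to $Q$ or to $\hat P\hat\pi$, as specified in Section 3.3.

**Analysis.** Step 1 shows how to repair a policy. Step 2 uses the repair as an approximate fair oracle. Step 3 shows that the design accurately measures the constraints that matter. We first deduce the theorem from the lemmas in those steps.

*Proof of Theorem 3.1.* Condition on the events of Lemmas 3.3 and 3.6, which hold together with probability at least $1-\delta$.

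**Fairness:** The uniform policy is envy-free, and so is $Q$ by Lemma 3.5. The constraints are linear, so their mixture $Q^\gamma$ is envy-free. So is $\hat P\hat\pi$, by Lemma 3.6 and (1).

**Regret:** The uniform rounds cost at most $T_0$. Lemma 3.5 with $\pi=\pi^*$ gives $W(Q^\gamma)\ge W(Q)-n\gamma\ge\mathrm{OPT}-7n\gamma$. The two batches therefore cost $O(T_0)$. By Lemmas 3.6 and 3.7, the remaining rounds cost $O(nT\epsilon)=O(T_0)$. ∎

### 3.1 Step 1: Constructing a Fair Oracle From Exploration Data

From the uniform rounds, form
$$\hat V_{ij}(\pi)=\frac n{T_0}\sum_{t\le T_0}\mathbb 1[i_t=i]\,v_{t,i}\,\pi_j(x_t),$$
and define $\hat W$ and $\widehat{\mathrm{env}}$ from $\hat V$. The variance of evaluating $\pi$ with data from $Q^\gamma$ is controlled by
$$c_{ij}(Q,\pi)=\mathbb E\Big[\frac{\pi_j(x)}{Q_i(x)+\gamma}\Big],\qquad \mathrm{Var}(Q,\pi)=\sum_ic_{ii}(Q,\pi).$$
Note that $\mathrm{Var}(Q,P\pi)=\sum_{i,j}P_{ij}c_{ij}(Q,\pi)$. Let $\hat c$ and $\widehat{\mathrm{Var}}$ be the corresponding averages over $x_1,\dots,x_{T_0}$.

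**Lemma 3.3.** *With probability at least $1-2\delta/5$, for all $\pi\in\Delta(\mathcal H)$:*

1. *Each entry of $\hat V(\pi)$, and also $\hat W(\pi)$, has error at most $\xi$.*
2. *$|\hat c_{ij}(Q,\pi)-c_{ij}(Q,\pi)|\le4$ for all $i,j$ and every mixture $Q$ of remixed members of $\mathcal H$.*

For matrices $U$ and $\omega\ge0$, let $\mathrm{Cert}(U,\omega)$ be the set of remixes satisfying
$$\sum_jU_{ij}(P_{ij}-P_{kj})\ \ge\ \sum_j\omega_{ij}|P_{ij}-P_{kj}|\qquad\text{for all }i,k.$$
A scalar $\omega$ denotes a constant matrix. This polytope contains the uniform remix, and linear optimization over it is a linear program of polynomial size. If $|U-V|\le\omega$ entrywise, the triangle inequality gives
$$\mathrm{Cert}(V,2\omega)\subseteq\mathrm{Cert}(U,\omega)\subseteq\mathrm{Cert}(V,0).\tag{1}$$
For $V=V(\pi)$, the last set consists of the remixes that make $\pi$ envy-free.

**Lemma 3.4 (Repair).** *Let $\pi$ be any policy and let $0\le\omega_{ij}\le\bar\omega$. Some $P\in\mathrm{Cert}(V(\pi),\omega)$ satisfies*
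$$W(P\pi)-\gamma\widehat{\mathrm{Var}}(P\pi,\pi)\ \ge\ W(\pi)-n\gamma-K(\mathrm{env}(\pi)+\bar\omega).$$
*The statement also holds with both terms containing $\gamma$ deleted. Both versions require only $\mathbb Ev_i\ge a$.*

The difficulty is that Lagrange multipliers can be arbitrarily large along cycles of players, as in Example 1.2. We view them as a flow, and remix by the resolvent of its cyclic part. The proof is in Appendix B.1.

### 3.2 Step 2: The Exploration Design

Let $h^{j\to i}$ act as $h$, except that it sends $j$'s items to $i$. Let $\mathcal H'$ contain all these rules, for $h\in\mathcal H$ and $i,j\in[n]$. A CSC call for $\mathcal H'$ takes $n^2$ calls for $\mathcal H$. On $\Delta(\mathcal H')$, the entries of $\hat V$ have error at most $2\xi$.

**Feasibility program.** Run OCG over $\Delta(\mathcal H')$ for enough steps to guarantee average regret at most $\xi$. When it proposes $\pi^s$, do the following.

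- Find $P^s\in\mathrm{Cert}(\hat V(\pi^s),2\xi)$ maximizing the concave function $\hat W(P\pi^s)-\gamma\widehat{\mathrm{Var}}(P\pi^s,\pi^s)$ to accuracy $\xi$. Set $Q^s=P^s\pi^s$.
- Give OCG the concave payoff $g_s(\pi)=\hat W(\pi)-K\,\widehat{\mathrm{env}}(\pi)+\gamma\widehat{\mathrm{Var}}(Q^s,\pi)$.

Let $Q$ be the average of the policies $Q^s$.

**Lemma 3.5.** *The policy $Q$ is envy-free, and every $\pi\in\Delta(\mathcal H')$ satisfies*
$$\gamma\,\mathrm{Var}(Q,\pi)\le W(Q)-W(\pi)+K\,\mathrm{env}(\pi)+6n\gamma.$$

*Proof.* Each $Q^s$ is envy-free by (1), and hence so is $Q$. Lemma 3.4 with radius $4\xi$, together with (1) and Lemma 3.3, gives
$$g_s(\pi^s)\le W(Q^s)+n\gamma+O(K\xi).$$
Average over $s$. The regret guarantee and the convexity of $\widehat{\mathrm{Var}}$ in its first argument yield
$$\hat W(\pi)-K\,\widehat{\mathrm{env}}(\pi)+\gamma\widehat{\mathrm{Var}}(Q,\pi)\le W(Q)+n\gamma+O(K\xi).$$
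Removing the hats costs $O(K\xi)+4n\gamma$. Finally, $O(K\xi)\le\gamma$. ∎

### 3.3 Step 3: Selection and Regret Analysis

We now fix $Q$ and drop it from the notation. Put
$$\bar c_{ij}(\pi)=\hat c_{ij}(\pi)+4,\qquad \eta=n\gamma\epsilon,\qquad r_{ij}(\pi)=2\eta\,\bar c_{ij}(\pi)+\epsilon/n.$$
Then $c_{ij}\le\bar c_{ij}\le c_{ij}+8$ and $4\le\bar c_{ij}\le2/\gamma$. Let $\tilde V_{ij}(\pi)$ be the average of $\mathbb 1[i_t=i]v_{t,i}\pi_j(x_t)/Q_i^\gamma(x_t)$ over the first batch.

Choose $\hat\pi\in\Delta(\mathcal H)$ to maximize, to accuracy $\epsilon$, the concave function
$$\hat W(\pi)-\frac{3n}{\epsilon}\max_{i,j}\Big(\tilde V_{ij}(\pi)-\tilde V_{ii}(\pi)-r_{ij}(\pi)-r_{ii}(\pi)\Big)_+ .\tag{2}$$
An omitted policy argument now means $\hat\pi$. Let $U$ be the analogous estimate of $V$ from the second batch, and set
$$\omega_{ij}=3\epsilon\sqrt{\gamma\bar c_{ij}},\qquad D_{ij}=V_{ii}-V_{ij}.$$
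We have $\omega_{ij}=O(\epsilon)$, and $\omega_{ij}\le\frac32r_{ij}$ by the AM–GM inequality.

**Lemma 3.6.** *Given the event of Lemma 3.3, the following hold with probability at least $1-2\delta/5$.*

1. *$|U-V|\le\omega$ entrywise, and $W(\hat\pi)\ge\mathrm{OPT}-O(n\epsilon)$.*
2. *There are $z_i\ge0$ with $\sum_iz_i\le\epsilon$ and $-D_{ij}\le2(z_i+r_{ij}+r_{ii})$. In particular, $\mathrm{env}(\hat\pi)=O(n\epsilon)$.*

Let $\hat P$ maximize $\sum_{i,j}P_{ij}U_{ij}$ over $\mathrm{Cert}(U,\omega)$. The learner commits to $Q$ if $\hat W(Q)\ge\hat W(\hat\pi)+\gamma$, and to $\hat P\hat\pi$ otherwise.

**Lemma 3.7.** *The committed policy has welfare at least $W(\hat\pi)-O(n\epsilon)$.*

The reason is that a constraint with a large multiplier is nearly tight, so its player is almost indifferent to receiving some of the other bundle. Moving items along all such constraints at once loses only $O(1/n)$ welfare. Lemma 3.5 then forces the design to cover those moves. The proof is in Appendix B.3.

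## 4 Lower Bound

Our instance arranges players on a ladder of tight constraints. Reducing envy at one rung raises welfare by about $n$ times as much. Finding the items that reduce envy requires giving them to players who should not receive them.

**Theorem 4.1.** *There is a constant $c>0$ with the following property. Let $m\ge n\ge160$, $T\ge n^5m$ and $a=1/8$. There are a class with $\ln|\mathcal H|=(m+2)\ln n$ and a family of instances such that any learner satisfying*
$$\frac1T\sum_t\mathbb E\,\mathrm{env}(\pi_t)\le\beta:=c\,n^{-4/3}(m/T)^{1/3}$$
*on the whole family has expected regret $\Omega(n^{2/3}m^{1/3}T^{2/3})$ on some member.*

Every $\mathrm{EF}(\delta)$ learner with $\delta\le\beta$ meets the condition. For $\delta=1/T$ and $T$ as in Theorem 3.1, the two bounds differ by a factor $O(\ln^{1/3}T)$.

*Proof.* **The instances.** Set
$$N=\lfloor n/10\rfloor,\quad \Lambda=2N,\quad s=\frac{\Lambda}{n-3\Lambda}\le\frac12,\quad \kappa=\frac1{10n^2},\quad \zeta=\frac1{10}\Big(\frac m{nT}\Big)^{1/3}\le\kappa .$$
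Players occupy the following levels. The last column is used later.

| Level $l$ | Players | Scale $y_l$ | Coefficient |
|---|---|---|---|
| $0$ | $2\Lambda$ | $1/2$ | $w_0$ |
| $1,\dots,\Lambda$ | one each | $1$ | $(1+\Lambda)w_l-\Lambda w_{l-1}$ |
| $\Lambda+1$ | $n-3\Lambda$ | $1+s$ | $(1+s)w_{\Lambda+1}-sw_\Lambda$ |

Call the players at odd levels in $[1,\Lambda]$ *observers*, and those at even levels in $[1,\Lambda]$ *holders*. Define
$$\theta_l=1-\Big(\frac\Lambda{\Lambda+1}\Big)^l\quad(l\le\Lambda),\qquad \theta_{\Lambda+1}=\frac{1+s\theta_\Lambda}{1+s}.$$
These numbers lie in $[0,1]$, and each exceeds the previous one by at least $1/n$.

A player at level $l$ has a Bernoulli value with mean $y_lw_l(x)/4\in[1/8,3/4]$. There are $m+2$ possible items.

- The *graded* item has $w_l=1+\theta_l$. Its probability $p$ is $\kappa$ times the sum of all players' levels, so $p\le1/10$.
- Each of $m$ *hidden* items $k$ has probability $1/(100m)$. An observer at level $l$ has $w_l(k)=1-\kappa-\zeta\chi_{lk}$, and everyone else has $w_l(k)=1$.
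- The *plain* item has the remaining probability, and $w_l=1$.

Let $\mathcal H$ contain all maps from items to players. Draw the bits $\chi_{lk}$ independently with mean $1/N$.

**Welfare of any policy.** Measure each player's slack, meaning her value for her own bundle minus her value for another, in units of $w$. Add the following slacks to $4W(\pi)$:

- each level-0 player toward level 1, with weight $1/2$;
- level $l$ toward level $l+1$ for $1\le l<\Lambda$, with weight $\Lambda$;
- level $\Lambda$ toward each top player, with weight $s$.

The weights total at most $n^2$, and each slack is at least $-8\,\mathrm{env}(\pi)$. In the resulting sum, giving an item to a player earns the coefficient in the table.

For the plain item every coefficient is $1$. For the graded item it is $1$ at level 0 and $2$ elsewhere. For hidden item $k$ it is $1+\Lambda\kappa+\Lambda\zeta\chi_{lk}$ for the holder at level $l+1$, and at most $1$ for non-holders.

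Let $\mathrm{hit}(\pi)$ be the probability that a hidden item $k$ arrives and goes to a holder $l+1$ with $\chi_{lk}=1$. Let $\mathrm{probe}(\pi)$ be the probability that a hidden item arrives and goes to an observer. With $W_0=1+p+\Lambda\kappa/100$,
$$4W(\pi)\le W_0+\Lambda\zeta\,\mathrm{hit}(\pi)-\Lambda\kappa\,\mathrm{probe}(\pi)+8n^2\mathrm{env}(\pi).\tag{3}$$

**The benchmark.** Give each level-$l$ player probability mass $l\kappa$ of the graded item. Divide the hidden mass among the holders in any way that gives each a total of $1/(100N)\le1/(5n)$. Fill each level-$l$ bundle with the plain item up to total mass $q_l$.

Level $i$ then values a level-$j$ bundle at $q_j+\theta_ij\kappa-e_{ij}$, where $e_{ii}=0$ and $0\le e_{ij}\le\kappa/(2n)$. Choose
$$q_{l+1}=q_l-\theta_l\kappa+e_{l,l+1},$$
with $q_0$ making all the masses sum to one. Every $q_l$ is at least $0.9/n$, while the graded and hidden items use at most $0.3/n$. The filling is therefore possible.

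The slack of level $i$ toward level $j$ equals
$$e_{ij}+\sum_{l=i}^{j-1}\big[(\theta_l-\theta_i)\kappa-e_{l,l+1}\big]\quad(j>i),\qquad e_{ij}+\sum_{l=j}^{i-1}\big[(\theta_i-\theta_l)\kappa+e_{l,l+1}\big]\quad(j<i).$$
The second expression is nonnegative. The first is zero for $j=i+1$, and otherwise is at least $(j-i-1)\kappa/n-(j-i)\kappa/(2n)\ge0$. So the policy is envy-free and all the weighted slacks vanish. Hence $4\,\mathrm{OPT}\ge W_0+\Lambda\zeta\,\mathrm{hit}$.

To choose the division, offer each hidden item $k$ to a uniformly random holder $l+1$ with $\chi_{lk}=1$, if there is one. Each holder accepts offers up to her capacity of $m/N$ items, fractionally if necessary. The leftovers fill the remaining capacity.

A holder's number of offers $J$ is binomial with mean $\mu\in[m/2N,m/N]$, and $\mu\ge1$. Thus $\mathbb E\min(J,\mu)\ge\mu-\sqrt\mu/2\ge\mu/2$. It follows that
$$4\,\mathbb E\,\mathrm{OPT}\ge W_0+\Lambda\zeta/400.\tag{4}$$

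**The learner.** Let $S_{lk}$ count the rounds in which observer $l$ receives hidden item $k$. Put $S=\sum_{l,k}\mathbb ES_{lk}$ and $X_{lk}=\frac1T\sum_t\pi_{t,l+1}(k)$.

Flipping $\chi_{lk}$ affects only those $S_{lk}$ observations, each by KL divergence at most $\zeta^2$. Apply the chain rule and Pinsker's inequality conditionally on the other bits, then average. Since $\Pr[\chi_{lk}=0]\ge1/2$,
$$\mathbb E[X_{lk}\mid\chi_{lk}=1]\le2\,\mathbb EX_{lk}+\zeta\sqrt{\mathbb ES_{lk}}.$$
Using $\sum_lX_{lk}\le1$ and Cauchy–Schwarz,
$$\frac1T\sum_t\mathbb E\,\mathrm{hit}(\pi_t)\le\frac1{100}\Big(\frac2N+\zeta\sqrt{\frac S{mN}}\Big).$$
Combining this with (3), (4) and $N\ge16$ gives
$$4\,\mathbb E[\mathrm{Regret}]\ge\frac{\Lambda\zeta T}{100}\Big(\frac18-\zeta\sqrt{\frac S{mN}}\Big)+\Lambda\kappa S-8n^2\beta T.$$
Minimize over $S\ge0$ and use $\kappa N\ge1/(200n)$. The right side is at least
$$\Lambda\zeta T\Big(\frac1{800}-\frac{\zeta^3nT}{200m}\Big)-8n^2\beta T\ \ge\ \frac{\Lambda\zeta T}{1000}-8n^2\beta T.$$
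For small $c$, this is $\Omega(n^{2/3}m^{1/3}T^{2/3})$. ∎

## A Proof of Proposition 2.1

Here take $T_0=\lceil(n^7d)^{1/3}T^{2/3}\rceil$ and $\xi=3\sqrt{nd/T_0}$. Allocate uniformly for $T_0$ rounds. If $T_0\ge T$ we are done. Otherwise $T_0\ge nd$, which is all that part 1 of Lemma 3.3 needs.

Choose $\pi\in\Delta(\mathcal H)$ maximizing $\hat W-K\,\widehat{\mathrm{env}}$ to accuracy $\xi$. Commit to $P\pi$, where $P$ maximizes $\hat W(P\pi)$ over $\mathrm{Cert}(\hat V(\pi),\xi)$. By (1), this policy is envy-free. Lemma 3.4 without the $\gamma$ terms gives
$$W(P\pi)\ge W(\pi)-K\,\mathrm{env}(\pi)-O(K\xi)\ge\mathrm{OPT}-O(K\xi).$$
The regret is $O(T_0+TK\xi)=O(T_0)$. ∎

## B Missing Proofs for Section 3

### B.1 Proof of Lemma 3.4

For a nonnegative matrix $\lambda$ with zero diagonal, write
$$(L_\lambda f)_i=\sum_k\lambda_{ik}(f_i-f_k),\qquad A=I+L_\lambda,\qquad \tau_i(f)=\sum_k\lambda_{ik}|f_i-f_k|.$$
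We use a standard M-matrix fact: a matrix with unit row sums and nonpositive off-diagonal entries has a row-stochastic inverse. In this appendix, $F^j$ denotes column $j$ of a matrix $F$.

**Lemma B.1.** *There are $y\in(0,n]^n$ and a doubly stochastic $F$ such that $B=AF$ and $\tau_{ij}=\tau_i(F^j)$ satisfy:*

1. *$B\mathbf 1=\mathbf 1$, $y^\top B=\mathbf 1^\top$, $y_iB_{ii}\le3n$, and $B_{ij}\le-F_{ij}$ for $i\ne j$.*
2. *$y_i\tau_{ij}\le9n^2F_{ij}-y_iB_{ij}$ for all $i,j$.*
3. *$\sum_ip_i/((Fp)_i+\gamma)\le n$ for all $p\ge0$ and $\gamma>0$.*

*Proof.* Let $y^\top=\mathbf 1^\top A^{-1}$. Its entries are positive and sum to $n$. The flow $y_i\lambda_{ik}$ has net outflow $1-y_i$ at vertex $i$. Decompose it into a circulation $\rho$ and a sum $\alpha$ of simple paths of total weight $\sum_i(1-y_i)_+\le n$. Every vertex has $\alpha$-outflow at most $n$. Define
$$F=\Big(I+\frac{L_\rho}{3n}\Big)^{-1}.$$
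Since $\mathbf 1^\top L_\rho=0$, this matrix is doubly stochastic. Also $L_\rho F=3n(I-F)$.

For part 1, the two identities are immediate. With $Y=\mathrm{diag}(y)$ we have, entrywise,
$$YB=3nI-(3nI-Y-L_\alpha)F\le3nI-nF.$$
Both inequalities follow, using $y_i\le n$.

For part 2, let $f=F^j$, $S=\{r:f_r<f_i\}$ and $\varphi(s)=\min(s,f_i)$. For every pair $(r,k)$, the quantity
$$\varphi(f_r)-\varphi(f_k)-\mathbb 1[r\in S](f_r-f_k)$$
is nonnegative. For $r=i$ it equals $(f_i-f_k)_+$. Sum with weights $\rho_{rk}$. The $\varphi$ terms cancel because $\rho$ is a circulation, so
$$\sum_k\rho_{ik}(f_i-f_k)_+\le-\sum_{r\in S}(L_\rho f)_r\le3n\sum_{r\in S}f_r\le3n^2f_i.$$
The corresponding sum for $\alpha$ is at most $nf_i$. Since $|s|=2s_+-s$ and $(L_\lambda f)_i=B_{ij}-f_i$,
$$y_i\tau_{ij}\le(6n^2+3n)f_i-y_iB_{ij}.$$

For part 3, let $q=Fp+\gamma\mathbf 1$. Then $p\le q+L_\rho q/(3n)$, and so
$$\sum_i\frac{p_i}{q_i}\le n+\frac1{3n}\sum_{i,k}\rho_{ik}\Big(1-\frac{q_k}{q_i}\Big)\le n+\frac1{3n}\sum_{i,k}\rho_{ik}\ln\frac{q_i}{q_k}=n.\qquad∎$$

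*Proof of Lemma 3.4.* Let $V=V(\pi)$ and $D_{ij}=V_{ii}-V_{ij}$. Let $\psi(P)=\gamma\widehat{\mathrm{Var}}(P\pi,\pi)$, or $\psi=0$ for the second version. In both cases $\psi$ is smooth and convex, with values in $[0,1]$. Let $Z\le1$ be the maximum of $W(P\pi)-\psi(P)$ over $\mathrm{Cert}(V,\omega)$.

If $18n^3\bar\omega>a$, then $K\bar\omega\ge1$ and the uniform remix suffices. Assume otherwise.

Each constraint $(i,k)$ is a conjunction of linear constraints, one for each sign pattern. Lagrange multipliers for these exist without strict feasibility. Let $\lambda_{ik}$ be their sum over sign patterns. Then every remix $P$ satisfies
$$\mathcal L(P):=\sum_j\mathcal L_j(P^j)\le Z+\psi(P),\qquad \mathcal L_j(f)=\sum_i\big[V_{ij}(Af)_i-\omega_{ij}\tau_i(f)\big].\tag{5}$$

Apply Lemma B.1. Its parts 1 and 2 give $\sum_i\tau_{ij}\le9n^2/y_{\min}$. For each $j$, use (5) with all columns equal to $F^j$. This shows that
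$$(\mathbb Ev)^\top B\le(2+9n^3\bar\omega/y_{\min})\mathbf 1^\top.$$
Multiply by $B^{-1}\ge0$, use $\mathbf 1^\top B^{-1}=y^\top$, and take a coordinate minimizing $y$. We get $a\le2y_{\min}+a/2$, so $y_{\min}\ge a/4$.

Write $b_{ij}=-B_{ij}$ for $i\ne j$, and $b_{ii}=0$. Since $B_{ii}\ge1$,
$$\sum_jb_{ij}\le\frac{12n}a,\qquad \sum_{i,j}\tau_{ij}\le K,\qquad \tau_{ij}\le b_{ij}+\frac{36n^2}aF_{ij}.\tag{6}$$
Moreover, $B\mathbf 1=\mathbf 1$ gives
$$\mathcal L(F)=W(\pi)+\sum_{i,j}b_{ij}D_{ij}-\sum_{i,j}\tau_{ij}\omega_{ij}.\tag{7}$$
Thus $\mathcal L(F)\ge W(\pi)-K(\mathrm{env}(\pi)+\bar\omega)$. Finally, $Z\ge\mathcal L(F)-\psi(F)$, and $\psi(F)\le n\gamma$ by part 3 of Lemma B.1. ∎

### B.2 Proofs of Lemmas 3.3 and 3.6

*Proof of Lemma 3.3.* For a fixed $h$, the summands of $\hat V_{ij}(h)$ and of $\hat W(h)$ lie in $[0,n]$ and have second moment at most $n$. When $T_0\ge nd$, Bernstein's inequality bounds each error by $\xi$, except with probability $2e^{-d}$. A union bound costs $2(n^2+1)|\mathcal H|e^{-d}\le\delta/5$.

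For part 2, fix $h,i,j$. Each $Q_i$ lies in the convex hull of the at most $2^n|\mathcal H|$ functions $\mathbb 1[h'(x)\in S]$, with $h'\in\mathcal H$ and $S\subseteq[n]$. By Massart's lemma, this hull has Rademacher complexity at most $\sqrt2\,\epsilon$.

The map $s\mapsto\mathbb 1[h(x)=j]/(s+\gamma)$ is $\gamma^{-2}$-Lipschitz and bounded by $1/\gamma$. Symmetrization, contraction and McDiarmid's inequality bound the deviation, uniformly in $Q$, by $2\sqrt2\,\epsilon/\gamma^2+\epsilon/\gamma\le4$. This fails with probability at most $2e^{-d}$, and a union bound over $h,i,j$ costs at most $\delta/5$. Both parts extend to $\Delta(\mathcal H)$ by linearity. ∎

*Proof of Lemma 3.6.* Condition on the uniform rounds. Fix $h\in\mathcal H$, a map $\sigma:[n]\to[n]$ and signs $s\in\{-1,0,1\}^n$. A round of the first batch contributes a variable $Y$ to the average $\sum_is_i\tilde V_{i\sigma(i)}(h)$. Only one player receives the item, and $Q^\gamma_i\ge(Q_i+\gamma)/2$. Therefore
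$$|Y|\le2/\gamma,\qquad \mathbb EY^2\le2\sum_i|s_i|\,c_{i\sigma(i)}(h).$$
Since $\eta|Y|\le1$, we have $\mathbb Ee^{\eta Y}\le\exp(\eta\mathbb EY+\eta^2\mathbb EY^2)$. Also $\eta T_1\ge d/\epsilon$. So, with probability at least $1-e^{-u}$, the average exceeds its mean by at most $\eta\mathbb EY^2+u\epsilon/d$.

Take $u=d$ and a union bound over the $|\mathcal H|(3n)^n$ choices. Except with probability $\delta/5$, all $h\in\mathcal H$ satisfy $\sum_iz_i(h)\le\epsilon$, where
$$z_i(\pi)=\max_j\big(|\tilde V_{ij}(\pi)-V_{ij}(\pi)|-2\eta\,c_{ij}(\pi)\big)_+.$$
By convexity, the same bound holds for $\hat\pi$.

Next apply the argument to single entries of the fixed policy $\pi^*$, with $u=\ell\le d/n$. Except with probability $\delta/10$, all of them satisfy $|\tilde V_{ij}(\pi^*)-V_{ij}(\pi^*)|\le r_{ij}(\pi^*)$. So $\pi^*$ pays no penalty in (2).

Consequently $W(\hat\pi)\ge\mathrm{OPT}-2\xi-\epsilon$. As $\hat W\in[0,2]$, the maximum inside (2) is at most $\epsilon/n$ at $\hat\pi$. Together with the definition of $z_i$, this proves part 2.

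Finally, the second batch is independent of $\hat\pi$, and $\ell/T_1\le\gamma\epsilon^2$. Except with probability $\delta/10$, Bernstein's inequality gives, for all $i,j$,
$$|U_{ij}-V_{ij}|\le2\sqrt{\frac{c_{ij}\ell}{T_1}}+\frac{2\ell}{\gamma T_1}\le2\epsilon\sqrt{\gamma c_{ij}}+2\epsilon^2\le\omega_{ij}.\qquad∎$$

### B.3 Proof of Lemma 3.7

Write $W=W(\hat\pi)$. The errors of $\hat W(Q)$ and $\hat W(\hat\pi)$ total $O(n\xi)\le\gamma$. If the learner commits to $Q$, then $W(Q)\ge W$ and we are done.

Otherwise $W(Q)\le W+2\gamma$. Let $Z$ be the maximum of $W(P\hat\pi)$ over $\mathrm{Cert}(V,2\omega)$. By (1) and $\omega_{ij}=O(\epsilon)$, we have $W(\hat P\hat\pi)\ge Z-O(n\epsilon)$. It remains to show that $W-Z=O(n\epsilon)$, and we may assume $Z\le W$.

**The design covers every good remix.** For any remix $P$,
$$\Big(1-\frac1n\Big)\hat\pi+\frac1nP\hat\pi=\frac1n\sum_{i,j}P_{ij}\,\hat\pi^{j\to i}\in\Delta(\mathcal H').$$
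Apply Lemma 3.5 to this policy and multiply by $n$. Since $\mathrm{env}$ is convex and $nK\,\mathrm{env}(\hat\pi)=O(n^5\epsilon)$,
$$\gamma\sum_{i,j}P_{ij}\bar c_{ij}\le W-W(P\hat\pi)+K\,\mathrm{env}(P\hat\pi)+O(n^2\gamma).\tag{8}$$

**Weighted constraints are nearly tight.** Use (5)–(7) with $\pi=\hat\pi$, $\psi=0$ and radius $2\omega$. These apply because $\omega_{ij}=O(\epsilon)$ is small enough. They give
$$0\le W-Z\le W-\mathcal L(F)=2\sum_{i,j}\tau_{ij}\omega_{ij}-\sum_{i,j}b_{ij}D_{ij}.\tag{9}$$
By (6) and Lemma 3.6, both $\sum\tau_{ij}\omega_{ij}$ and $\sum b_{ij}(-D_{ij})_+$ are $O(n^3\epsilon)$. Hence
$$\sum_{i,j}b_{ij}|D_{ij}|=O(n^3\epsilon),\qquad Z-\mathcal L(F)=O(n^3\epsilon).\tag{10}$$

Put $u_i=V_{ii}$. Let $M$ be any row-stochastic matrix with $M_{ij}\le b_{ij}$ off the diagonal. Then
$$\sum_i\Big|\sum_jM_{ij}V_{ij}-u_i\Big|=O(n^3\epsilon),\qquad \sum_jM_{kj}V_{ij}\le u_i+\mathrm{env}(\hat\pi)\quad\text{for all }i,k.\tag{11}$$
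Both $I$ and $F$ are such matrices, and both are remixes. Their welfare loss and envy are $O(n^3\epsilon)$. As $Kn^3\epsilon=O(n\gamma)$, inequality (8) yields
$$\sum_i\bar c_{ii}=O(n^2),\qquad \sum_{i,j}F_{ij}\bar c_{ij}=O(n^2).\tag{12}$$

**A remix that follows the multipliers.** We first bound $u_i$. Row $i$ of $V$ sums to at least $a$, so $u_i\ge a/n-\mathrm{env}(\hat\pi)\ge a/(2n)$. Some player $k$ has $\mathbb E\hat\pi_k\le1/n$. For that player,
$$au_i\le a\,\mathbb E\hat\pi_i\le V_{ki}\le u_k+\mathrm{env}(\hat\pi)\le2/n.$$

Next replace column $j$ of $F$ by $\mathbf 1/n$ in (5). Since $\mathcal L_j(\mathbf 1/n)\ge0$,
$$\mathcal L(F)-Z\le\mathcal L_j(F^j)\le(u^\top B)_j+\sum_ib_{ij}D_{ij}.$$
By (10), $(u^\top B)_j\ge-O(n^3\epsilon)\ge-1/n$.

Now define
$$M=I-\frac{a^2}{24}\,\mathrm{diag}(u)(B-I).$$
By (6) and $u_i\le2/(an)$, this matrix is row-stochastic. Its off-diagonal entries are $a^2u_ib_{ij}/24\le b_{ij}$. Column $j$ sums to
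$$1+\frac{a^2}{24}\big(u_j-(u^\top B)_j\big)\le1+\frac1n.$$
So $P=\frac n{n+1}M+\mathbf 1q^\top$ is a remix for some $q\ge0$. The added term treats all players alike and contributes no envy.

By (11), $P\hat\pi$ has envy $O(n^3\epsilon)$ and welfare at least $W-O(1/n)$. Also $P_{ij}=\Omega(b_{ij}/n)$. Substituting in (8) gives
$$\gamma\sum_{i,j}b_{ij}\bar c_{ij}=O(1).\tag{13}$$

**Conclusion.** Combine (9), (6), Lemma 3.6 and $2\omega_{ij}\le3r_{ij}$:
$$W-Z\le\sum_{i,j}b_{ij}(2z_i+5r_{ij}+2r_{ii})+O(n^2)\sum_{i,j}F_{ij}\omega_{ij}.$$
We bound the four contributions separately.

- By (6), $\sum b_{ij}z_i=O(n\epsilon)$.
- By (6) and (13), $\sum b_{ij}r_{ij}=2n\epsilon\gamma\sum b_{ij}\bar c_{ij}+O(n\epsilon)=O(n\epsilon)$.
- By (6) and (12), $\sum b_{ij}r_{ii}=O(n^4\gamma\epsilon+n\epsilon)=O(n\epsilon)$.
- By (12) and Cauchy–Schwarz, $n^2\sum F_{ij}\omega_{ij}=O(n^{7/2}\sqrt\gamma\,\epsilon)$. This is $O(n\epsilon)$ because $\gamma\le n^{-5}$.

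Therefore $W-Z=O(n\epsilon)$. ∎
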